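# The lightest tail of a minimax prior for bounded scale mixtures of multivariate normal distributions with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a mean vector $\theta\in\mathbb R^p$, $p\ge5$, under quadratic loss, when the error $Z$ is a scale mixture of normals with finite variance and bounded density. If the Bayes estimator for a proper prior, spherical or not, is minimax, then the prior probability of $\|\theta\|>r$ is at least of order $E[\|Z\|^2\min(1,\|Z\|/r)^{p-4}]$. We construct a prior which attains this order and gives an admissible minimax estimator. In particular, a minimax prior can have a finite moment of order $k>0$ if and only if $k<p-4$ and $E\|Z\|^{k+2}<\infty$. The lower bound also disproves one of the sufficient conditions for minimaxity stated by Maruyama (2003).

**AMS subject classifications:** Primary 62C20; Secondary 62C10, 62C15.

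**Key words and phrases:** admissible; minimax; proper Bayes; tail of a prior; scale mixtures of normals; multivariate-$t$ distribution

## 1 Introduction

After Stein (1956) found that the usual estimator of a normal mean is inadmissible for $p\ge3$, it became natural to ask which priors give minimax Bayes estimators. Strawderman (1971) gave proper priors of this kind for $p\ge5$. Strawderman (1972) showed that no spherically symmetric ones exist for $p=3,4$; see also Brown (1971). The superharmonicity criterion of Stein (1981), developed by Fourdrinier et al. (1998) and Bhagwat et al. (2026), allows a marginal density to decay as fast as $\|x\|^{-2(p-2)}$. This corresponds to a tail probability of order $r^{4-p}$.

Following Strawderman (1974), let

$$X=\theta+Z,\qquad Z=\sqrt S\,N,\qquad N\sim N_p(0,I_p),\tag{1.1}$$

where $S>0$ is independent of $N$ and has a known distribution $G$. The loss is $\|\delta-\theta\|^2$. For this model Maruyama (2003) studied a family of priors $h_{a,b}$ with density of order $\|\theta\|^{2a-2-p}$ at infinity, and gave ranges of $a$ for admissibility and minimaxity. Fourdrinier et al. (2008) enlarged the class of priors, with attention to proper ones. Other spherical distributions were treated by Maruyama and Takemura (2008) and Fourdrinier et al. (2013); see the survey of Brandwein and Strawderman (2012). The minimaxity results in these papers are sufficient conditions for special classes of spherical priors. They leave open how light a minimax prior can be.

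We determine the exact order of the lightest tail. Call a proper prior *minimax* if its Bayes estimator is minimax. Our assumptions are

**(C1)** $ES<\infty$, that is, $X$ has finite risk;

**(C2)** $ES^{-p/2}<\infty$, that is, $Z$ has a bounded density.

For $p\ge5$ put

$$H(r)=E\big[S\min(1,S/r^2)^{(p-4)/2}\big].\tag{1.2}$$

Up to factors depending only on $p$, this equals $E[\|Z\|^2\min(1,\|Z\|/r)^{p-4}]$. Under (C1) we construct a minimax prior with $\pi(\|\theta\|>r)=O(H(r))$. Under (C1) and (C2) we prove that every minimax prior satisfies

$$\liminf_{r\to\infty}\pi(\|\theta\|>r)/H(r)>0.$$

The lower bound assumes no symmetry, smoothness or regular variation of the prior. Both results cover every multivariate-$t$ distribution with $\nu>2$ degrees of freedom, for which the answer changes form at $\nu=p-2$. We also deduce that part 3 of Theorem 2.7 of Maruyama (2003) is false as stated.

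Two older ideas lie behind the proofs. One is that a conflict between the tails of the prior and of the error governs the posterior mean at large observations (Dawid, 1973). The other is that, for a slowly varying prior, a location problem behaves like a normal one (Brown, 1979). In the lower bound we cannot assume such slow variation, and the main work is to derive enough of it from minimaxity alone.

## 2 The Main Result

The function $H$ is nonincreasing and satisfies $H(cr)\ge c^{4-p}H(r)$ for $c\ge1$. A change of scale therefore does not affect our statements, and we take $ES=1$ in Sections 2.1 and 2.2. The best equivariant estimator $X$ is minimax (Kiefer, 1957), so an estimator is minimax exactly when its risk never exceeds $p$. Write

$$n=p-2,\qquad q=n/2,\qquad \sigma(t)=E[S;\,S\le t].$$

Let $\varphi_s$ be the $N_p(0,sI_p)$ density and $P_su=\varphi_s*u$. For a nonzero finite measure $\pi$, put

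$$f=E\varphi_S,\quad F=E[S\varphi_S],\quad m_s=\varphi_s*\pi,\quad m=f*\pi,\quad M=F*\pi .$$

Since $\nabla F(z)=-zf(z)$, the Bayes estimator has the known form (see Fourdrinier et al., 2013)

$$\delta_\pi(x)=x+\gamma(x),\qquad \gamma=\nabla M/m.$$

It has finite Bayes risk and is unique almost everywhere, so it is admissible.

### 2.1 The construction of a light minimax prior

Let $p\ge5$ and assume (C1). In this subsection, $C$ and the constants implied by $O$ and $\asymp$ depend only on $p$.

Put $d=q-1/2$ and $\tilde\sigma(w)=E[Sw/(S+w)]$. Take $K\ge1$ so large that $\sigma(K)\ge1/2$ and $\tilde\sigma(K)\ge1/2$, and let

$$\eta=E[S\min(1,S/K)].$$

Then $\eta\to0$ as $K\to\infty$. Let $\Lambda$ be the measure on $[K,\infty)$ which has mass $1/K$ at $K$ and equals $\eta^{-1}G$ on $(K,\infty)$. We have $\int s\,\Lambda(ds)\le2$. Since $E[S^2;S\le K]\le\eta K$, we also have

$$E\min(1,S/w)^k\le\eta\int\min(1,s/w)^k\,\Lambda(ds)\qquad(w\ge K,\ k\ge2).\tag{2.1}$$

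With $w(\theta)=K+\|\theta\|^2$, our unnormalized prior density is

$$\pi_K(\theta)=\Pi(w(\theta)),\qquad \Pi(w)=w^{-n}Q(w),\qquad Q(w)=\int s^q\Big(\frac w{w+s}\Big)^d\Lambda(ds).$$

The function $\Pi$ is decreasing and $2(n-d)=p-1$. Hence, for $r>0$,

$$\int_{\|\theta\|>r}\pi_K\le C\int\!\!\int_r^\infty \frac{s^q\,du}{(u^2+s)^{d}}\,\Lambda(ds)\le C\int s\min(1,s/r^2)^{q-1}\Lambda(ds).\tag{2.2}$$

In particular, the total mass of $\pi_K$ is at most $C$, uniformly in $K$.

Define $\gamma_0=\nabla\log\pi_K$, $\kappa(w)=wQ'(w)/Q(w)$ and

$$D(w)=wE\min(1,S/w)^2+\frac{w^{-q}}{\Pi(w)}E\min(1,S/w)^{q+1}.$$

Here $\kappa$ measures the slack in Stein's inequality for $\gamma_0$, and $D$ will bound the error of the normal approximation.

**Lemma 2.1.** *For $w=w(x)$,*

1. $0<\kappa<d$ *and* $-\kappa\le w\kappa'\le d\kappa-\kappa^2$;
2. $\|\gamma_0\|^2+2\operatorname{div}\gamma_0\le-4\kappa/w$;
3. $1/(4w)\le D\le C\eta\kappa$.

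**Proof.** Let $\zeta=s/(s+w)$, and let $E_w$ refer to the probability measure proportional to $s^q(w+s)^{-d}\Lambda(ds)$. Differentiation gives

$$\kappa=dE_w\zeta,\qquad w\kappa'=d^2\operatorname{Var}_w\zeta-dE_w[\zeta(1-\zeta)],$$

which proves part 1.

We have $\gamma_0=-2(n-\kappa)x/w$. With $t=\|x\|^2/w\in[0,1)$,

$$\|\gamma_0\|^2+2\operatorname{div}\gamma_0=-\frac4w\Big[(1-t)\,p(n-\kappa)+t\{(n-\kappa)\kappa-2w\kappa'\}\Big].$$

By part 1 and $n-2d=1$, both $p(n-\kappa)$ and the expression in braces are at least $\kappa$. This proves part 2.

For part 3, Jensen's inequality gives $D\ge\sigma(w)^2/w\ge1/(4w)$. Put $y=\min(s,w)$ and $\tilde\Lambda(ds)=\sqrt{sy}\,\Lambda(ds)$. The measure $\tilde\Lambda$ has mass at most 2 and dominates $y\Lambda(ds)$. Moreover

$$Q\asymp\int y^{q-1}d\tilde\Lambda,\qquad \kappa Q\asymp w^{-1}\int y^q\,d\tilde\Lambda .$$

By (2.1), the second term of $D$ is at most $\eta(wQ)^{-1}\int y^{q+1}d\Lambda\le C\eta\kappa$. The first is at most $\eta w^{-1}\int y\,d\tilde\Lambda$. This is also at most $C\eta\kappa$, because the covariance inequality gives

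$$\int y\,d\tilde\Lambda\int y^{q-1}d\tilde\Lambda\le2\int y^q\,d\tilde\Lambda.\qquad\square$$

**Theorem 2.1.** *Let $p\ge5$ and assume (C1). For all sufficiently large $K$, the Bayes estimator for $\pi_K$ is admissible and has risk less than that of $X$ at every $\theta$. Moreover $\int_{\|\theta\|>r}\pi_K\le C'H(r)$ for $r\ge1$, where $C'$ does not depend on $r$.*

**Proof.** The tail bound follows from (2.2) and $H(r)\ge H(1)r^{4-p}$. It remains to bound the risk.

*Step 1: approximation of the estimator.* Since $|\Pi^{(k)}(w)|\le C\Pi(w)w^{-k}$ for $k\le4$, we have

$$|\partial^\beta\pi_K|\le C\pi_K\,w(\cdot)^{-|\beta|/2}\qquad(|\beta|\le4).\tag{2.3}$$

Fix $x$ and write $w=w(x)$ and $\Pi=\Pi(w)$. Take a fixed smooth $\chi:\mathbb R\to[0,1]$ which vanishes below $1/8$ and equals 1 above $1/4$. Split $\pi_K=\pi_1+\pi_2$, where $\pi_1(\theta)=\chi(w(\theta)/w)\pi_K(\theta)$.

The function $\pi_1$ agrees with $\pi_K$ near $x$. Since $\Pi(w/8)\le8^n\Pi$, it satisfies $\sup|\partial^\beta\pi_1|\le C\Pi w^{-|\beta|/2}$ for $|\beta|\le4$. The function $\pi_2$ has mass at most $C$. Its support is at distance at least $\sqrt w/2$ from $x$, because $\sqrt{w(\cdot)}$ is 1-Lipschitz.

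Apply $|P_su-u|\le\frac s2\sup|\Delta u|$ to $u=\partial^\beta\pi_1$, and for $\pi_2$ differentiate the normal kernel. For $|\beta|\le2$ and $s\le w$, this gives

$$w^{|\beta|/2}\,|\partial^\beta(m_s-\pi_K)(x)|\le C\{\Pi\,s/w+w^{-p/2}(s/w)^{q+1}\}.$$

For $s>w$, the bound on the total mass gives $|\partial^\beta m_s|\le Cs^{-(p+|\beta|)/2}$. Integrating with respect to $G(ds)$ and $sG(ds)$, and using $1/w\le4D$, we obtain at $x$

$$|\partial^\beta m-\partial^\beta\pi_K|+|\partial^\beta M-\sigma(w)\partial^\beta\pi_K|\le CD\,\Pi\,w^{-|\beta|/2}\qquad(|\beta|\le2).\tag{2.4}$$

Also $|\tilde\sigma(w)-\sigma(w)|\le D$. By Lemma 2.1, $D\le C\eta\kappa\le C\eta$, so $m(x)\ge\Pi/2$ for all $x$ once $K$ is large. Put

$$U_1=\tilde\sigma(w(\cdot))^2\|\gamma_0\|^2,\qquad U_2=2\tilde\sigma(w(\cdot))\operatorname{div}\gamma_0 .$$

Then (2.4) yields

$$\|\gamma\|^2=U_1+O(\eta\kappa/w),\qquad 2\operatorname{div}\gamma=U_2+O(\eta\kappa/w).\tag{2.5}$$

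It also shows that $\gamma$ and its first derivatives are bounded. From (2.3) and $|\tilde\sigma^{(k)}(w)|\le Cw^{-k}$, $k\le2$, we have $|U_i|\le C/w$ and $|\Delta U_i|\le C/w^2$.

*Step 2: the risk.* Fix $\theta$ and now write $w=w(\theta)$. By Stein's identity given $S$, the risk minus $p$ equals $E\Psi(S)$, where

$$\Psi(s)=P_s\|\gamma\|^2(\theta)+2sP_s\operatorname{div}\gamma(\theta).$$

Let $Y=\theta+\sqrt sN$. Since $p\ge5$, $E\|Y\|^{-4}\le C\max(\|\theta\|^2,s)^{-2}$. Together with $w(Y)\ge K$, this gives

$$E\,w(Y)^{-2}\le C\max(w,s)^{-2}.\tag{2.6}$$

For $s>w$, it follows from (2.5) and (2.6) that $|\Psi(s)|\le C(1+s)E\,w(Y)^{-1}\le C$.

Suppose $s\le w$. By (2.6),

$$|P_sU_i-U_i|(\theta)\le\frac12\int_0^sP_t|\Delta U_i|(\theta)\,dt\le Cs/w^2.$$

By part 1 of Lemma 2.1,

$$\frac{\kappa(w(Y))}{w(Y)}\le\frac{\kappa(w)}w\max\Big\{\Big(\frac w{w(Y)}\Big)^2,\Big(\frac{w(Y)}w\Big)^d\Big\},$$

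and the maximum has expectation at most $C$. Hence

$$\Psi(s)\le U_1(\theta)+sU_2(\theta)+C(1+s)(s/w^2+\eta\kappa/w).$$

Integrate over $s$, using $U_1\ge0$, $|\tilde\sigma-\sigma|\le D$ and Lemma 2.1. We get

$$E\Psi(S)\le U_1+\tilde\sigma U_2+C\,\frac{D+\eta\kappa}{w}\le(-4\tilde\sigma^2+C\eta)\frac\kappa w .$$

Since $\tilde\sigma\ge1/2$, this is negative for every $\theta$ when $K$ is large. $\square$

### 2.2 A lower bound for all minimax priors

Let $p\ge3$, assume (C1) and (C2), and let $\pi$ be any probability measure for which $\delta_\pi$ is minimax. The positive constants $c$ and $C$ may now depend on $p$, $G$ and $\pi$.

Let $B(x,r)$ be the ball with center $x$ and radius $r$, and let $A(r,R)=\{r<\|x\|\le R\}$. Let $\lambda(dx)$ be the multiple of $\|x\|^{-p}dx$ for which $\lambda(A(r,R))=\log(R/r)$. Put

$$\phi(x)=\|x\|\,\|\gamma(x)\|.$$

The first lemma is an averaged necessary form of the familiar sufficient condition $\phi\le2(p-2)$. It is essential that its error term is bounded.

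**Lemma 2.2.** *For all $x$ and all $r\ge1$,*

$$\int_{B(x,r)}\|\gamma\|^2\le Cr^{p-2}.\tag{2.7}$$

*For all large $r$ and all $R\ge r$,*

$$\int_{A(r,R)}\frac{\phi(x)^2}{\sigma(\|x\|^2)^2}\,\lambda(dx)\le4n^2\log\frac Rr+C.\tag{2.8}$$

**Proof.** Minimaxity and the triangle inequality give $f*\|\gamma\|^2\le4p$. Thus the integrals of $\|\gamma\|^2$ over unit balls are uniformly bounded, and $\bar\alpha(t)=\sup_xP_t\|\gamma\|^2(x)$ is finite and nonincreasing for $t>0$.

Since $\int z'\gamma(\theta+z)\varphi_s(z)dz=s\operatorname{div}P_s\gamma(\theta)$, applying $P_t$ to the risk inequality gives

$$E\big[P_{t+S}\|\gamma\|^2\big]\le-2E\big[S\operatorname{div}P_{t+S}\gamma\big].\tag{2.9}$$

By the Cauchy–Schwarz inequality, the right side is at most $2\sqrt{p\bar\alpha(t)/t}$. If $t\ge1$, then $\varphi_{t+S}\ge3^{-p/2}\varphi_t$ on the event $S\le2$, which has probability at least $1/2$. Hence $\bar\alpha(t)\le C/t$ for $t\ge1$. Taking $t=r^2$ proves (2.7).

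Next put

$$\alpha(t)=\int\|\gamma\|^2\varphi_t\,dx,\qquad\beta(t)=t^{-1}\int\phi\,\varphi_t\,dx .$$

Both are at most $C/t$ for $t\ge1$. Let $J_k(x)=\Pr(\|x\|^2/R^2<\chi^2_k<\|x\|^2/r^2)$, where $1\le r\le R$. Integration in $t$ gives

$$\int_{r^2}^{R^2}\alpha=\frac2n\int\phi^2J_n\,d\lambda,\qquad\int_{r^2}^{R^2}\beta=2\int\phi\,J_p\,d\lambda.\tag{2.10}$$

In both formulas we may replace $J_k$ by the indicator of $A(r,R)$, with an error bounded uniformly in $r$ and $R$. Indeed, the two functions differ by at most

$$C\sum_{u\in\{r,R\}}\min(\|x\|/u,\ u/\|x\|)^k .$$

By (2.7), the $\lambda$-integrals of $\phi^2$ and $\phi$ over $A(2^j,2^{j+1})$, $j\ge0$, are uniformly bounded. Those of $\phi^2\|x\|^n$ and $\phi\|x\|^p$ over the unit ball are finite. Summing geometric series proves the claim.

For every $s>0$, the bounds on $\alpha$ and $\beta$ give

$$\int_{r^2}^{R^2}\alpha(t+s)dt\ge\int_{r^2}^{R^2}\alpha-Cs,\qquad\int_{r^2}^{R^2}\beta(t+s)dt\le\int_{\max(r^2,s)}^{\max(R^2,s)}\beta+C.$$

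At the origin, (2.9) implies $E\alpha(t+S)\le2E[S\beta(t+S)]$. Integrate this over $[r^2,R^2]$ and use (2.10). With $\sigma=\sigma(\|x\|^2)$, we obtain

$$\int_{A(r,R)}(\phi^2-4n^2\sigma^2)\,d\lambda\le2\int_{A(r,R)}(\phi^2-2n\sigma\phi)\,d\lambda\le C.$$

This holds for all $R\ge r$. For large $r$, the weight $\sigma^{-2}$ is nonincreasing in $\|x\|$ and at most 4. The second mean value theorem therefore gives (2.8). $\square$

Put $L=\log M$ and $\rho=m/M$, so that

$$\nabla L=\rho\gamma.\tag{2.11}$$

The ratio $f(z)/F(z)$ is nonincreasing in $\|z\|$ (Berger, 1975). By (C2), therefore, $\rho\le\rho_0=f(0)/F(0)<\infty$. Condition (C2) also makes $M$ twice continuously differentiable, with

$$\nabla^2L(x)=\operatorname{Cov}\big((x-\theta)/s\big)-\rho(x)I_p\ \ge\ -\rho_0I_p .\tag{2.12}$$

The covariance is taken under the probability measure proportional to $s\varphi_s(x-\theta)G(ds)\pi(d\theta)$.

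Let $f_T=E[\varphi_S;S\le T]$, $F_T=E[S\varphi_S;S\le T]$, $M_T=F_T*\pi$ and $M^T=M-M_T$. The calculation in (2.12) also shows that $\nabla^2\log M^T\ge-I_p/T$, unless $M^T\equiv0$.

In the normal case $\rho\equiv1$. The next two lemmas replace this identity. Write $\langle u\rangle_r$ for the $\lambda$-average of $u$ over $A(r,2r)$, and put

$$\varepsilon(T)=E[S(S/T)^{1/8};\,S\le T].$$

We have $\varepsilon(T)\ge cT^{-1/8}$ for large $T$. By (C1), $\varepsilon$ is summable along every increasing geometric sequence.

**Lemma 2.3.** *For large $r$ and $T=r^{1/(5p)}$,*

$$\big\langle\,|\sigma(T)\rho-M_T/M|\,\big\rangle_r\le C\varepsilon(T).$$

**Proof.** *Step 1: $L$ is almost constant near most points.* Let $\xi=\nabla L(x)\neq0$. Suppose that $\|h\|\le\min(1,\|\xi\|/(4\rho_0))$ and that $h$ makes an angle of at most $60^\circ$ with $\xi$. Then (2.12) gives $h'\nabla L(x+h)\ge\|h\|\|\xi\|/4$. Integrating over such $h$ and using (2.11), we get

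$$\|\xi\|^2\min(1,\|\xi\|)^p\le C\int_{B(x,1)}\|\gamma\|^2.$$

In particular, $L$ is Lipschitz.

Call $x$ *good* if $\|\nabla L\|\le T^{-3}$ throughout $B(x,T^2)$, and *bad* otherwise. If $x$ is bad, then $\int_{B(x,2T^2)}\|\gamma\|^2\ge cT^{-3p-6}$. Integrating over $x$ and using (2.7), we see that the bad points of $B(0,4r)$ have volume at most

$$CT^{5p+6}r^{p-2}\le Cr^p/T.\tag{2.13}$$

*Step 2: removal of the weight $M$.* Let $\tilde\pi(d\theta)=\pi(d\theta)/M(\theta)$, and let $\mu$ be its restriction to $B(0,3r)$. On a unit ball $B$ we have $M\ge c\,\pi(B)$. Hence $\tilde\pi(B)\le C$ and $\mu(\mathbb R^p)\le Cr^p$.

Let $k$ be $f_T$, $F_T$ or a component of $\nabla F_T$. Then

$$|k|\le\bar k=CE[(1+S)\varphi_{2S};\,S\le T].$$

The function $\bar k$ is radially nonincreasing, with supremum and integral bounded uniformly in $T$. Thus $\bar k*\tilde\pi\le C$. Also $\bar k(z)\le Ce^{-T\|z\|/4}$ for $\|z\|\ge T^2$.

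If $x$ is good, then $|M(\theta)/M(x)-1|\le C/T$ for $\|\theta-x\|\le T^2$. For all $\theta$ we have $M(\theta)/M(x)\le e^{C\|\theta-x\|}$. Splitting the convolution at distance $T^2$ gives

$$\Big|\frac{k*\pi(x)}{M(x)}-k*\mu(x)\Big|\le\frac CT\qquad(x\text{ good},\ \|x\|\le3r-T^2).\tag{2.14}$$

At a good point with $\nabla M^T(x)\ne0$, take $h$ of length $\sqrt T$ in the direction of $\nabla M^T(x)$. The bound on $\nabla^2\log M^T$ gives

$$CM(x)\ge M^T(x+h)\ge M^T(x)\exp\Big(\frac{\sqrt T\|\nabla M^T(x)\|}{M^T(x)}-\frac12\Big)\ge c\sqrt T\,\|\nabla M^T(x)\|.$$

Hence $\|\nabla M_T\|/M\le CT^{-1/2}$ at good points, and $\|\nabla F_T*\mu\|\le CT^{-1/2}$ wherever (2.14) applies.

The function $\|\nabla F_T*\mu\|$ is at most $C$ everywhere. By (2.13), the rest of $B(0,3r+T^2)$ has volume at most $Cr^p/T$. Outside that ball, the integral of $\|\nabla F_T*\mu\|$ is at most $Cr^p/T$, by the tail bound for $\bar k$. Therefore

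$$\|\nabla F_T*\mu\|_{L^2}^2\le Cr^p/T.\tag{2.15}$$

*Step 3: comparison of Fourier transforms.* Let $k_0=\sigma(T)f_T-\Pr(S\le T)F_T$, so that $\hat k_0(0)=0$. For $\|\xi\|\le1$ we have $\hat F_T(\xi)\ge c$ and

$$|\hat k_0(\xi)|\le E\big[(1+S)(1-e^{-S\|\xi\|^2/2});\,S\le T\big]\le C\sqrt T\,\varepsilon(T)\|\xi\|.$$

For $\|\xi\|>1$ and $\tau=T^{-1/4}$, we have $|\hat k_0|\le\hat f_\tau+(1+1/\tau)\hat F_T$. So for all $\xi$,

$$|\hat k_0(\xi)|\le C\sqrt T\,\varepsilon(T)\|\xi\|\hat F_T(\xi)+\hat f_\tau(\xi).$$

Since $f_\tau*\mu\le C$, (C2) gives $\|f_\tau*\mu\|_{L^2}^2\le Cr^p\Pr(S\le\tau)\le Cr^pT^{-1/4}$. Plancherel's theorem and (2.15) now yield

$$\|k_0*\mu\|_{L^2}\le Cr^{p/2}\varepsilon(T).$$

Finally, $0\le m-f_T*\pi\le M/T$ and $\Pr(S>T)\le1/T$. By (2.14), $\sigma(T)\rho-M_T/M$ differs from $k_0*\mu$ by at most $C/T$ at the good points of $A(r,2r)$. It is bounded at the bad points. The lemma follows from (2.13) and the Cauchy–Schwarz inequality. $\square$

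The next lemma shows that large values of $S$ force $\rho$ to be smaller. By (2.11), this slows the decay of $M$.

**Lemma 2.4.** *For large $r$, with $T$ as above, $W=M^{4r^2}/M$ and $\varepsilon_r=\varepsilon(T)+\varepsilon(4r^2)$,*

$$\sigma(4r^2)^2\langle\rho^2\rangle_r\le1-\tfrac12\langle W\rangle_r+C\varepsilon_r .$$

**Proof.** Put $\bar\sigma=\sigma(4r^2)$ and $u=1-\bar\sigma\rho$. For $T<s\le4r^2$, put $u_s=(1-\bar\sigma m_s/M)_+$ and $s'=s-\sqrt T$. Since $\varphi_s\ge(s'/s)^{p/2}\varphi_{s'+t}$ for $0\le t\le\sqrt T$,

$$m_s\ge(1-T^{-1/2})^{p/2}P_{s'}(f_{\sqrt T}*\pi).$$

Moreover $f_{\sqrt T}*\pi\ge(\rho-T^{-1/2})_+M$. Let $Y=x+\sqrt{s'}N$. Using $M(Y)/M(x)\ge1-|L(Y)-L(x)|$, we find

$$u_s(x)\le Eu_+(Y)+CT^{-1/2}+\rho_0E|L(Y)-L(x)|.$$

A translation by $h$ changes the average of the bounded function $u_+$ by at most $C\|h\|/r$. By (2.7) and (2.11), $\langle|L(\cdot+h)-L|\rangle_r\le C\|h\|/r$ for every $h$. Hence

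$$\langle u_s\rangle_r\le\langle u_+\rangle_r+C(T^{-1/2}+\sqrt s/r).\tag{2.16}$$

Now multiply the identity

$$1=M_T/M+E[Sm_S/M;\,T<S\le4r^2]+W$$

by $\bar\sigma$, and use $\bar\sigma=\sigma(T)+E[S;T<S\le4r^2]\le1$. This gives $u\ge W-J$, where

$$J=\frac{|\sigma(T)\rho-M_T/M|+E[Su_S;\,T<S\le4r^2]}{\sigma(T)}.$$

By Lemma 2.3 and (2.16),

$$\langle J\rangle_r\le\frac{1-\sigma(T)}{\sigma(T)}\langle u_+\rangle_r+C\varepsilon_r .$$

We have $-C\le u\le1$, $u_-\le J$ and $u_+\ge W-J$. Thus

$$(1-u)^2\le1-u_++Cu_-\le1-\tfrac12W-\tfrac12u_++CJ.$$

Take averages. Since $\sigma(T)\to1$, the coefficient of $\langle u_+\rangle_r$ is negative for large $r$. $\square$

**Theorem 2.2.** *Let $p\ge5$ and assume (C1) and (C2). Every proper prior $\pi$ whose Bayes estimator is minimax satisfies*

$$\liminf_{r\to\infty}\ \pi(\|\theta\|>r)/H(r)>0 .$$

**Proof.** *Step 1: a lower bound for $M$.* Choose $r_0$ so large that the lemmas apply and $\pi(B(0,r_0))\ge1/2$. Put $r_j=2^jr_0$, and let $\ell(r)$ be the mean of $L$ over the sphere $\|x\|=r$. By (2.11),

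$$|\ell(R)-\ell(r)|\le\int_{A(r,R)}\phi\rho\,d\lambda.\tag{2.17}$$

In particular, by (2.7), $\ell$ varies by at most $C$ on each $[r_j,r_{j+1}]$, and $|\langle L\rangle_{r_j}-\ell(r_j)|\le C$.

If $\|x\|\le2r_k$ and $s>4r_k^2$, then $m_s(x)\ge cs^{-p/2}$. By Jensen's inequality, the function $W$ of Lemma 2.4 therefore satisfies $\langle W\rangle_{r_k}\ge c\psi_k/y_k$, where

$$y_k=r_k^{2n}e^{\ell(r_k)},\qquad\psi_k=r_k^{2n}E[S^{-q};\,S>4r_k^2].$$

In (2.17), use $\phi\rho\le\phi^2/(4n\sigma^2)+n\sigma^2\rho^2$ with $\sigma=\sigma(\|x\|^2)$. Apply (2.8) to the first term and Lemma 2.4 to the second. Since $\sum_k\varepsilon_{r_k}<\infty$, we obtain, uniformly in $i\le j$,

$$\ell(r_i)-\ell(r_j)\le2n\log(r_j/r_i)-c\sum_{k=i}^{j-1}\psi_k/y_k+C.$$

Fix $j$ and put $z_i=\sum_{k=i}^{j-1}\psi_k/y_k$. The last inequality says that $y_i\le Cy_je^{-cz_i}$. Hence $y_j\ge cy_0$, and

$$\sum_{i<j}\psi_i=\sum_{i<j}y_i(z_i-z_{i+1})\le Cy_j\int_0^\infty e^{-cz}dz\le Cy_j .$$

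Since $\psi_i\ge cE[S^q;\,4r_i^2<S\le16r_i^2]$, we conclude that

$$I_j:=r_j^pe^{\ell(r_j)}\ge c\,r_j^{4-p}\big(1+E[S^q;\,S\le4r_j^2]\big).\tag{2.18}$$

Summing over $j\ge i$, and recalling that $4-p=2-2q$, gives

$$\sum_{j\ge i}I_j\ge cE\big[S^q\max(S,r_i^2)^{1-q}\big]=cH(r_i).\tag{2.19}$$

On the other hand, Jensen's inequality gives $I_j\le C\int_{A(r_j,r_{j+1})}M$. As $\int M=1$,

$$\sum_jI_j<\infty.\tag{2.20}$$

*Step 2: passage from $M$ to the prior.* By (2.17), (2.7) and $\rho\le\rho_0$,

$$I_{j+1}\ge2^pI_j\exp\big(-C\langle\rho\rangle_{r_j}^{1/2}\big).$$

So there is $c_0>0$ such that, for each $j$, either $I_j\le I_{j+1}/2$ or $\langle\rho\rangle_{r_j}\ge c_0$.

Consider the second case. Poincaré's inequality on the annulus and (2.7) give $\langle|L-\ell(r_j)|\rangle_{r_j}\le C$. For a large constant $C_1$, the set where $L<\ell(r_j)-C_1$ therefore has relative $\lambda$-measure at most $c_0/(2\rho_0)$. It follows that

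$$\langle m\rangle_{r_j}=\langle\rho M\rangle_{r_j}\ge\tfrac12c_0e^{\ell(r_j)-C_1}.$$

Thus in both cases

$$I_j\le\tfrac12I_{j+1}+C\int_{A(r_j,r_{j+1})}m .$$

Sum over $j\ge i$, and use (2.19) and (2.20). Since $m$ is the marginal density of $\theta+Z$,

$$cH(r_i)\le\int_{\|x\|>r_i}m\le\pi(\|\theta\|>r_i/2)+\Pr(\|Z\|>r_i/2).$$

Markov's inequality given $S$ shows that

$$\Pr(\|Z\|>r/2)\le CE\min(1,S/r^2)^q\le Cr^{-2}H(r).$$

Hence $\pi(\|\theta\|>r_i/2)\ge cH(r_i)$ for large $i$. Given a large $r$, choose $i$ with $2r\le r_i<4r$ and use $H(4r)\ge4^{4-p}H(r)$. $\square$

The proofs of (2.18) and (2.20) need only $p\ge3$, and these two statements contradict each other when $p=3,4$. So under (C1) and (C2) there is no proper minimax prior in those dimensions, and nothing is lost by taking $p\ge5$.

### 2.3 The lightest tail and examples

Theorems 2.1 and 2.2 together give the main result.

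**Theorem 2.3.** *Let $p\ge5$ and assume (C1) and (C2).*

1. *Every minimax prior has $\pi(\|\theta\|>r)$ at least of order $H(r)$ as $r\to\infty$. Some minimax prior has exactly this order.*
2. *For $k>0$, there is a minimax prior with $\int\|\theta\|^k\,d\pi<\infty$ if and only if $k<p-4$ and $E\|Z\|^{k+2}<\infty$. A single prior serves for all such $k$.*

**Proof.** Only part 2 remains. By part 1, such a prior exists exactly when $\int_0^\infty r^{k-1}H(r)\,dr<\infty$. The integral is infinite for $k\ge p-4$. Otherwise it equals

$$\{k^{-1}+(p-4-k)^{-1}\}\,ES^{1+k/2}.\qquad\square$$

We now apply the lower bound to the priors $h_{a,b}$ of Maruyama (2003). Under these priors, $\theta\mid t\sim N_p(0,t^{-1}(1-t)I_p)$, and $t$ has density proportional to $t^{-a}(1-t)^b$ on $(0,1)$.

**Theorem 2.4.** *Let $p\ge5$, $a<1$ and $b>-1$, and assume (C1) and (C2). If $h_{a,b}$ is minimax, then $H(r)=O(r^{2a-2})$. In particular, $a\ge3-p/2$ and $\Pr(S>s)=O(s^{a-2})$.*

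**Proof.** The prior is proper and $\Pr((1-t)/t>u)\le Cu^{a-1}$ for all $u>0$. Hence its tail is $O(r^{2a-2})$, and Theorem 2.2 applies. The last two claims follow from $H(r)\ge H(1)r^{4-p}$ for $r\ge1$ and $H(r)\ge r^2\Pr(S>r^2)$. $\square$

Let $g$ be the density of $1/S$. Assumption (I) of Maruyama (2003) requires $g(s_1t_1)g(s_2t_2)\le g(s_1t_2)g(s_2t_1)$ for $s_1\le s_2$ and $t_1\le t_2$. Under (I), part 3 of his Theorem 2.7 asserts minimaxity for $b\ge0$ and $a_2\le a\le2$, where

$$a_2=\frac p2+1-(p-2)\frac{ES^{1-p/2}}{ES\;ES^{-p/2}} .$$

**Example 2.1.** Take $p=20$ and $g(v)=3v^2$ on $(0,1)$. Assumption (I) holds, with equality whenever its left side is positive. We have $ES=3/2$, $ES^{-9}=1/4$ and $ES^{-10}=3/13$. So (C1) and (C2) hold and $a_2=11-13=-2$.

However, $\Pr(S>s)=s^{-3}$ for $s\ge1$. By Theorem 2.4, the Bayes estimator is not minimax for any $-2\le a<-1$ and $b\ge0$. Thus part 3 of each of his Theorems 2.6 and 2.7 fails as stated.

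One gap is in the proof of his Theorem 2.3. For $a<2$, the bound used there for dominated convergence contains the unbounded factor $w^{2-a}$. The example does not affect his results for $a=2$.

**Example 2.2.** For the multivariate-$t$ distribution with $\nu>2$ degrees of freedom, (C1) and (C2) hold, and $S$ has density of order $s^{-\nu/2-1}$ at infinity. For $p\ge5$, the lightest tail of a minimax prior is therefore of order

$$H(r)\asymp\begin{cases}r^{2-\nu},&2<\nu<p-2,\\ r^{4-p}\log r,&\nu=p-2,\\ r^{4-p},&\nu>p-2.\end{cases}$$

The order available under normality is thus attainable exactly when $\nu>p-2$. A proper prior $h_{a,b}$, at any scale, can be minimax only if $a\ge\max(3-p/2,\ 2-\nu/2)$, and the inequality must be strict when $\nu=p-2$.
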